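# Non-Contrastive Self-Supervised Learning with a Nonlinear Predictor Recovers Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The *stop gradient* and *exponential moving average* procedures follow the gradient of no function. What they learn is understood mainly for linear predictors, where they select leading eigenfunctions of the operator linking two views of the data. We analyze their dynamics when a nonlinear encoder and a nonlinear predictor are trained together, and find a different answer. Under an invariance assumption on the data, from a generic small initialization and with a decaying encoder learning rate, both procedures converge. Each new feature they learn is the most correlated one among those that *cannot be predicted from the previous features*. In particular, they recover independent latent variables with distinct correlations from an arbitrary injective nonlinear mixture. On some distributions they recover $n$ variables with an $n$-dimensional code, whereas a linear predictor, or exact minimization of the same loss with any covariance regularizer, retains at most $1+\log_2 n$.

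## 1 Introduction

*Self-supervised learning* trains an encoder on pairs of views of unlabeled data. Its *non-contrastive* variants ask a predictor to map the code of one view to the code of the other. Constant codes solve this task perfectly. SimSiam (Chen and He, 2021) and BYOL (Grill et al., 2020) steer away from this *collapse* by computing targets with a teacher that receives no gradient. The teacher is either a copy of the encoder (*stop gradient*, or SG) or its *exponential moving average* (EMA). Ponce et al. (2025) showed that the resulting updates are in general not gradients, and closed by asking what they learn.

For linear predictors the answer is spectral: stable codes span leading eigenfunctions of a conditional expectation operator (Tang et al., 2023; Arbel et al., 2026). Such codes have a well-known defect. If a latent variable changes little between views, so do its square and its other *harmonics*. These can fill the code before a second variable receives a coordinate. The predictors used in practice, however, are nonlinear.

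**Problem statement.** When both networks are nonlinear and are trained simultaneously: (a) Do SG and EMA converge to a nontrivial code? (b) Which problem does that code solve? (c) Can it be better than the code obtained by minimizing the loss?

**Main contributions.**

1. We prove with Theorem 4.2 that SG, and EMA at any rate, converge to the solution of an explicit *sequence* of optimization problems. In each of them, all functions of the features already found are excluded.
2. We deduce with Corollary 4.3 that both procedures perform nonlinear independent component analysis.
3. We establish with Corollary 4.5 an exponential gap with linear predictors and with covariance-regularized minimization.

The analysis uses continuous time and population gradients. The encoder is nonparametric, the predictor is a kernel machine such as a wide network with a trained output layer, and there is no weight decay. The results are asymptotic in the scale of the initialization. Proofs are collected in Section 6.

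### 1.1 Related work

Linear encoders and predictors are studied by Tian et al. (2021), Littwin et al. (2024) and Ponce et al. (2025). Wen and Li (2022) treat a nonlinear encoder with a linear head on data with two features. The closest result is that of Arbel et al. (2026), who prove convergence of SG for nonparametric encoders with an optimal ridge-regularized *linear* predictor, and leave EMA open. Spectral descriptions of other methods appear in HaoChen et al. (2021) and Balestriero and LeCun (2022).

Identifiability from dependent pairs has mostly been studied at the optimum of an objective. Examples are Hyvärinen and Morioka (2017) and, for LeJEPA with Gaussian latent variables, Klindt et al. (2026). Chen (2026) shows that every optimum of a self-predictive objective can ignore a predictable variable.

The idea of removing harmonics one variable at a time is not ours. It underlies extended slow feature analysis (Sprekeler et al., 2014) and non-redundant spectral embedding (Blau and Michaeli, 2017), which perform the removal explicitly. We prove that SG and EMA perform it on their own. Comparing the dynamics with decoupled scalar modes follows Saxe et al. (2014) and Tian et al. (2021). Stepwise self-supervised learning from small initialization was described by Simon et al. (2023).

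## 2 Problem setting

The views $x$ and $y$ have the same law $\pi$, and the pair has a bounded density with respect to $\pi\otimes\pi$. On $L^2=L^2(\pi)$, define
$$Tu(x)=\mathbb E[u(y)\mid x].$$
We assume that $T$ is self-adjoint and positive semidefinite. This holds for independent augmentations of a common datum, and for two frames of a stationary reversible continuous-time Markov process. The operator $T$ is compact, has norm one, and satisfies $\|Tu\|_\infty\le C\|u\|$. Unmarked norms are Hilbert norms, and operators act coordinatewise on vectors.

The encoder $f$ and the teacher $\bar f$ are bounded functions with values in $\mathbb R^n$. As in Arbel et al. (2026), gradients in $f$ are taken in $L^2$. The predictor is
$$g(z)=bz+h(z),\qquad h\in H^n,$$
where $b>0$ is its initial slope and $H$ is the reproducing kernel Hilbert space of a kernel $\mathcal K$ on the closed unit ball of $\mathbb R^n$. The loss is
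$$F(f,h,\bar f)=\tfrac12\,\mathbb E\,|g(f(x))-\bar f(y)|^2 .$$

---

**EMA algorithm.** Given $\gamma>0$ and step-dependent learning rates $\mu,\nu$, iterate:

(a) $f\leftarrow f-\mu\nabla_fF$;  (b) $h\leftarrow h-\nu\nabla_hF$;  (c) $\bar f\leftarrow\bar f+\gamma\mu(f-\bar f)$.

**SG algorithm.** Replace (c) by $\bar f\leftarrow f$.

---

Write $\psi(z)=\mathcal K(\cdot,z)$. We require the predictor to be isotropic and rich.

**(P1)** We have $\mathcal K(Oz,Oz')=\mathcal K(z,z')$ for all orthogonal $O$. The $H$-valued map $\psi$ is $C^3$, and is normalized so that $\|\partial_1\psi(0)\|=1$.

**(P2)** One of the following holds:

- (i) For some $J$, the space $C^J$ of the ball embeds continuously in $H$.
- (ii) The view $x$ takes finitely many values, and for each multi-index $\alpha$ the space $H$ contains a function $z^\alpha m_\alpha(z)$ with $m_\alpha$ continuous and $m_\alpha(0)=1$.

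Training the output layer of an infinitely wide network with one hidden layer corresponds to $\mathcal K(z,z')=\mathbb E[\sigma(w\cdot z+w_0)\sigma(w\cdot z'+w_0)]$, with $(w,w_0)$ standard Gaussian.

**Lemma 2.1.** *After normalization, this kernel satisfies (P1) and (P2)(i) for $\sigma(t)=\max(t,0)^4$. For finitely many views, it satisfies (P1) and (P2)(ii) when $\sigma$ is tanh, GELU or softplus.*

## 3 An optimization perspective

### 3.1 What minimizing the loss would learn

We first record a baseline, a variant of the spectral arguments of Balestriero and LeCun (2022) and Chen (2026).

**Proposition 3.1.** *Suppose that the $n$ largest eigenvalues of $T$ on centered functions are simple, with eigenfunctions $\chi_1,\dots,\chi_n$. Let $\Omega(f)$ depend only on the mean and covariance of $f$. At any global minimum of $F(f,h,f)+\Omega(f)$ over all encoders and all measurable predictors, the coordinates of $f$ lie in $\operatorname{span}(1,\chi_1,\dots,\chi_n)$.*

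A nonlinear predictor is therefore of no help against harmonics when the loss is actually minimized.

### 3.2 A sequence of optimization problems

**Definition 3.2.** Let $\mathcal V_0$ be the space of constants. For $k\ge1$, set
$$\rho_k=\max\{\mathbb E[u(x)u(y)]:\ \|u\|\le1,\ u\perp\mathcal V_{k-1}\}.\tag{1}$$
If $\rho_k>0$, let $U_k$ be the span of the maximizers. Let $\mathcal V_k$ be the space of *all* square-integrable functions that are measurable with respect to the functions in $U_1,\dots,U_k$. Denote by $P_k$ the orthogonal projector onto $\mathcal V_{k-1}^\perp$.

Thus $1-P_k$ is a conditional expectation, and the constraint in (1) says that the best prediction of $u$ from the earlier features is zero. Our assumption on the data is that, for some $K\ge1$:

**(D)** $\rho_K>0$, and $T\mathcal V_k\subset\mathcal V_k$ for all $k\le K$.

In words, the first $k$ groups of features of $y$ depend on $x$ only through the same features of $x$. Under (D), the projectors $P_1,\dots,P_{K+1}$ commute with $T$. Each $U_k$ is the finite-dimensional top eigenspace of $T$ on $\mathcal V_{k-1}^\perp$, and $\rho_1>\dots>\rho_{K+1}$.

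**Proposition 3.3.** *Let $x=\Phi(s_1,\dots,s_{K+1})$ and $y=\Phi(s'_1,\dots,s'_{K+1})$, where $\Phi$ is any injective Borel map between standard Borel spaces and the pairs $(s_k,s'_k)$ are independent. Suppose that the largest eigenvalues of their operators on centered functions are strictly decreasing in $k$ and smaller than $1$. Suppose also that, for $k\le K$, the corresponding eigenspace separates the values of $s_k$.*

*Then (D) holds, the $\rho_k$ and $U_k$ are these eigenvalues and eigenspaces, and $\mathcal V_k$ consists of the functions of $s_1,\dots,s_k$.*

The variable $s_{K+1}$ gathers any amount of nuisance. Each of the others may, for instance, be a uniform sign with $\mathbb E[s_ks_k']=\rho_k$. It may also be a reflected Brownian motion on $[0,\pi]$, whose eigenfunctions $\cos(ms_k)$ have eigenvalues $\rho_k^{m^2}$.

## 4 A dynamical system perspective in the nonlinear case

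### 4.1 The SG and EMA algorithms as dynamical systems

Measure time $t$ by the accumulated encoder learning rate, and put $\kappa=\nu/\mu$. Let $\Psi:H\to L^2$ be the map $q\mapsto q(f)$, whose adjoint is $\Psi^*v=\mathbb E[v\,\psi(f)]$. The continuous-time dynamics are
$$\dot f=-G^{\top}r,\qquad \dot h=-\kappa\Psi^*r,\qquad \gamma^{-1}\dot{\bar f}=f-\bar f,\tag{2}$$
where $r=g(f)-T\bar f$ and $G=Dg(f)$. SG is the case $\gamma=\infty$. We initialize at
$$f=\bar f=\epsilon\xi,\qquad h=0,$$
where $\xi$ is a fixed bounded encoder, and we write $L=\log(1/\epsilon)$.

SimSiam decays the encoder's learning rate and keeps the predictor's fixed (Chen and He, 2021), so that $\kappa$ increases. We use a quantitative form of this choice.

**Definition 4.1.** A family of nondecreasing Lipschitz functions $\kappa=\kappa_\epsilon$ is *admissible* if, for some $\alpha>0$ and as $\epsilon\to0$:

- **(S1)** $\log\kappa(0)\ge L^\alpha$, $\ \dot\kappa/\kappa\le L^{-\alpha}$, and $\sup_t\log\kappa=o(L)$;
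- **(S2)** $\log\kappa(c'L)/\log\kappa(cL)\to\infty$ whenever $0<c<c'$.

One schedule serves all data distributions. Take $\nu=1$ and, at step $N\ge e^{\sqrt L}$,
$$\mu=\max\Big\{\frac1{\omega N\log N},\ e^{-L^{3/4}}\Big\},\qquad \omega=\frac{\sqrt{\log L}}{L}.$$
Until the floor is reached, $dt=\mu\,dN$ gives $\log\kappa\sim\log N=\sqrt L\,e^{\omega t}$ and $\dot\kappa/\kappa=\omega(1+\log N)$. The floor is reached after a time much larger than $L$. Hence this schedule is admissible with $\alpha=1/5$.

### 4.2 Characterizing the limit of the SG and EMA algorithms

For $\beta,\rho>0$, let $\lambda(\beta,\rho)$ be the largest root of
$$(\lambda+\beta^2)(1+\lambda/\gamma)=\beta\rho .$$
It increases with $\rho$ and has the sign of $\rho-\beta$. For $\rho_k>b$, put $\lambda_k=\lambda(b,\rho_k)$ and define a time $t_k$ and a scale $A_k$ by
$$A_k=\epsilon e^{\lambda_kt_k}=\kappa(t_k)^{-1/2}.$$
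Then $t_k\sim L/\lambda_k$, $A_k=\epsilon^{o(1)}$ and $A_{k+1}/A_k\to0$. Let $d=\sum_{k\le K}\dim U_k$, and split $\{1,\dots,d\}$ into consecutive blocks $I_k$ of sizes $\dim U_k$.

**Theorem 4.2.** *Assume (D), (P1) and (P2). Let $\kappa$ be admissible, $\gamma\in(0,\infty]$, $n\ge d$ and $0<b<\rho_K$. If $n>d$, assume also that $b>\rho_{K+1}$. Suppose that $u\mapsto\mathbb E[u\xi]$ is injective on $U_1\oplus\dots\oplus U_K$.*

*Then there are orthonormal coordinates on $\mathbb R^n$, orthonormal bases $(\phi_j)_{j\in I_k}$ of the spaces $U_k$, and constants $c,C>0$, all independent of $\epsilon$, such that the following hold for $\epsilon$ small enough.*

*(a) The solution of (2) exists for all time. It converges exponentially fast, in the Hilbert norms, to a limit with $\bar f_\infty=f_\infty$ and*
$$g_\infty(f_\infty(x))=\mathbb E[f_\infty(y)\mid x].$$

*(b) For $j\in I_k$,*
$$f_{\infty,j}/A_k\longrightarrow\sqrt{\rho_k^2-b^2}\ \phi_j\quad\text{in }L^2\text{ as }\epsilon\to0 .$$
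*For $j>d$, we have $\|f_{\infty,j}\|\le\epsilon^c$.*

*(c) Every coordinate of $f_\infty$ belongs exactly to $\mathcal V_K$.*

*(d) Block $k$ is learned at time $t_k$: for $j\in I_k$ and uniformly in $t$,*
$$\|f_j(t)-\mathbf 1_{t\ge t_k}f_{\infty,j}\|\le A_k\big(Ce^{-c|t-t_k|}+o(1)\big).$$

The condition on $\xi$ is generic. It holds almost surely when the coordinates of $\xi$ are independent Gaussian processes with bounded paths and injective covariance. Neither the algorithm nor the initialization needs to order the coordinates.

*Proof sketch.* Block $k$ grows exponentially until it reaches the scale $A_k$, at which the predictor starts to respond. At that scale the predictor is nearly linear in the new block, so the block follows a scalar system and stops growing. The ratio $\kappa$ keeps increasing. Soon the predictor fits every relevant *nonlinear* function of the block faster than the encoder can amplify it. These functions vanish from the residual, and the fastest mode left is $U_{k+1}$. A reflection symmetry keeps the unused coordinates near zero in the meantime. ∎

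### 4.3 Nonlinear versus linear predictors

Call *principal features* the normalized eigenfunctions of $\sum_j f_{\infty,j}\otimes f_{\infty,j}$, in decreasing order of eigenvalue. They are the standardized principal components of the code, and are computed without labels.

**Corollary 4.3.** *In the model of Proposition 3.3, under the assumptions of Theorem 4.2, the limit code does not depend on the nuisance $s_{K+1}$. The span of the principal features indexed by $I_k$ converges to $U_k$. In particular, if every $U_k$ is a line, the $k$-th principal feature converges, up to sign, to an injective function of $s_k$ alone.*

The same proof recovers the spectral answer for linear predictors, which allows a direct comparison.

**Proposition 4.4.** *For $\mathcal K(z,z')=1+z\cdot z'$, Theorem 4.2 holds without (P2), provided that Definition 3.2 is read with $\mathcal V_k=\operatorname{span}(1,U_1,\dots,U_k)$. The invariance in (D) is then automatic.*

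**Corollary 4.5.** *Let $n\ge2$, let the code have dimension $n$, and let $x$ be an injective mixture of $n$ independent uniform signs with $\rho_k=\exp(-\theta2^{k-1})$, for any $\theta>0$. Take $b<\rho_n$, a generic $\xi$, an admissible schedule and a small $\epsilon$.*

*With a predictor satisfying (P1) and (P2), SG and EMA recover all $n$ signs. With an affine predictor, their limit is independent of all but the first $1+\lfloor\log_2n\rfloor$ signs. So is every minimizer in Proposition 3.1.*

*For $n$ reflected Brownian motions with $\rho_1>\dots>\rho_n>b$ and $\rho_1^{n^2}>\rho_2$, the same holds with $1+\lfloor\log_2n\rfloor$ replaced by $1$.*

## 5 Conclusions

In the regime studied here, SG and EMA converge, and they solve the sequence of problems (1). The encoder spends coordinates only on what the predictor cannot already compute. This makes the procedures recover latent variables in cases where minimizing their loss does not.

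The limit code is badly conditioned, so recovery holds after standardization, and we give no practical threshold on $\epsilon$. The mechanism also has a cost. For generic data with finitely many views, the first eigenfunction is already injective, and the theorem then yields an essentially one-dimensional code. Parametric encoders, finite samples, weight decay and data violating (D) remain open.

## 6 Proofs

### Proof of Lemma 2.1

Property (P1) follows from the invariance of the Gaussian law and differentiation under the expectation. The space $H$ consists of the functions $\mathbb E[v(w,w_0)\sigma(w\cdot z+w_0)]$ with $v$ square integrable.

For $\sigma(t)=\max(t,0)^4$, homogeneity lets us draw the weights uniformly on a sphere. Bach (2017, Section 4) proves that, for a sufficiently large $J$ depending on $n$, every $q\in C^J$ then belongs to $H$, with $\|q\|_H\le C\|q\|_{C^J}$.

For the other activations, take $v=\mathrm{He}_\alpha(w)\,\sigma^{(|\alpha|)}(w_0)$, where $\mathrm{He}_\alpha$ is a Hermite polynomial. Gaussian integration by parts gives the function
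$$z^\alpha\,\mathbb E\big[\sigma^{(|\alpha|)}(w_0)\,\sigma^{(|\alpha|)}(w\cdot z+w_0)\big].$$
The expectation is positive at $z=0$, since $\sigma$ is not a polynomial. ∎

### Proof of Proposition 3.1

Write $f=\mathbb Ef+\sum_{i\le m}\sqrt{c_i}\,u_i\mathbf q_i$, with $c_1\ge\dots\ge c_m>0$, orthonormal vectors $\mathbf q_i$ and orthonormal centered functions $u_i$. For any predictor,
$$2F\ge\mathbb E|f(y)-Tf(x)|^2=\sum_ic_i(1-\|Tu_i\|^2).$$
Let $\theta_i$ be the eigenvalue of $\chi_i$. Ky Fan's inequality gives $\sum_{i\le l}\|Tu_i\|^2\le\sum_{i\le l}\theta_i^2$ for each $l$. Summation by parts yields $2F\ge\sum_ic_i(1-\theta_i^2)$, strictly unless the $u_i$ span the same space as $\chi_1,\dots,\chi_m$. Replacing each $u_i$ by $\chi_i$ preserves $\Omega$ and attains this bound with an affine predictor. ∎

### Proof of Proposition 3.3

Through $\Phi$, the operator $T$ is the tensor product of the operators of the pairs. Suppose that $\mathcal V_{k-1}$ consists of the functions of $s_1,\dots,s_{k-1}$. This space is invariant, and its complement is spanned by products of eigenfunctions with a nonconstant factor of index at least $k$. The largest eigenvalue among these products is attained only by the top eigenfunctions of $s_k$. For $k\le K$ they determine $s_k$, which completes the induction. ∎

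### Proof of Theorem 4.2

**Conventions.** We fix a constant $\delta>0$, chosen small enough in Lemma 6.5 and much smaller than the gaps between $0,1/\lambda_1,\dots,1/\lambda_K$. Put $\tau_0=0$ and $\tau_k=t_k+\delta L$. Constants $c,C$ do not depend on $\epsilon$, $t$ or $\delta$, while $C_\delta$ may depend on $\delta$. Differential inequalities hold almost everywhere.

A quantity is *negligible* if it is $O(\exp(-L^a))$, and *tiny* if it is $O(\epsilon^a)$, for some $a>0$ that may depend on $\delta$. By (S1), $A_1$ is negligible, and a tiny quantity stays tiny when multiplied by any power of $L$ or of $\sup\kappa$.

Put $I_{K+1}=\{d+1,\dots,n\}$ and $A_{K+1}=A_K$. Choose $\rho_k'\in(0,\rho_k)$ such that $T\le\rho_k'$ on $(\mathcal V_{k-1}\oplus U_k)^\perp$.

By (P1), the dynamics commute with orthogonal changes of coordinates. Apply a QR decomposition to the matrix of $u\mapsto\mathbb E[u\xi]$, followed by a singular value decomposition of each diagonal block. This provides coordinates and bases such that, for $j\in I_k$,
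$$\xi_j\perp U_l\quad(l<k),\qquad \xi_j-c_j\phi_j\perp U_k\ \text{ for some }c_j>0\quad(k\le K).\tag{3}$$

**Step 1: a reference trajectory.** For $j\in I_k$ with $k\le K$, solve
$$\dot a_j=\beta_je_j,\qquad\dot\beta_j=\kappa a_je_j,\qquad\gamma^{-1}\dot{\bar a}_j=a_j-\bar a_j,\qquad e_j=\rho_k\bar a_j-\beta_ja_j,$$
from $a_j=\bar a_j=\epsilon c_j$ and $\beta_j=b$. For $j>d$, set $\beta_j=b$ and $a_j=\bar a_j=e_j=\phi_j=0$. Let $S_k(t)=\min(\epsilon e^{\lambda_kt},A_k)$.

**Lemma 6.1.** *For $j\in I_k$ with $k\le K$, the functions $a_j,\bar a_j,\beta_j$ are nondecreasing, $\beta_j\le\rho_k$, $cS_k\le a_j\le CS_k$, and*
$$\frac{e_j+\dot{\bar a}_j}{A_k}+\sqrt\kappa\,e_j+\big|\beta_j-b-(\rho_k-b)\mathbf 1_{t\ge t_k}\big|\le Ce^{-c|t-t_k|}.$$
*Moreover, $a_j(\infty)/A_k\to\sqrt{\rho_k^2-b^2}$.*

*Proof.* Drop the index $j$, write $\rho=\rho_k$, and put $m=\kappa a^2$. For SG, $\dot e=(\rho\beta-\beta^2-m)e$. For EMA,
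$$\dot e=\gamma\rho(a-\bar a)-(\beta^2+m)e,\qquad \tfrac{d}{dt}(a-\bar a)=\beta e-\gamma(a-\bar a).$$
Thus $e$ and $a-\bar a$ stay nonnegative, and $a,\bar a,\beta,m$ are nondecreasing. The identity $e+\rho(a-\bar a)=(\rho-\beta)a$ gives $\beta\le\rho$ and $e+\dot{\bar a}\le C(\rho-\beta)a$.

The ratio $q=e/a$ equals $\rho-\beta$ for SG. For EMA, it starts at $\rho-b$ and satisfies $\dot q\ge\gamma(\rho-\beta)-(\gamma+1+m)q$. It therefore stays above the nonincreasing function $\gamma(\rho-\beta)/(\gamma+1+m)$. In both cases,
$$c\,\frac{\rho-\beta}{1+m}\le\frac{\dot a}a\le\rho-\beta,\qquad\dot\beta\ge c\,\frac{m(\rho-\beta)}{1+m},\qquad\frac{d}{dt}\beta^2=\kappa\frac{d}{dt}a^2.\tag{4}$$

The last identity gives $\beta^2-b^2\le m$. Hence $m$ grows at a rate $\dot m/m\ge c$ until the time $t'$ at which it equals $(\rho^2-b^2)/2$, and $\beta-b\le Ce^{-c(t'-t)}$ before $t'$. The function $\hat a=a+b\rho\bar a/(\lambda_k+\gamma)$ is comparable to $a$ and satisfies $\dot{\hat a}=(\lambda_k+O(\beta-b))\hat a$. So $a$ is comparable to $\epsilon e^{\lambda_kt}$ on $[0,t']$, and $|t'-t_k|\le C$.

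After $t'$, (4) gives $\rho-\beta\le Ce^{-c(t-t')}$ and $a\le Ca(t')$. Together with $\kappa(t)A_k^2=e^{o(1)|t-t_k|}$, this proves the estimates. The limit follows by dominated convergence in $\rho^2-b^2=\int\kappa\,d(a^2)$. ∎

**Step 2: the continuity argument.** Let $\ell_j=\partial_j\psi(0)\in H$. By (P1), these functions are orthonormal and $\ell_j$ is odd in $z_j$. Since $\partial_i\ell_j(0)=\langle\ell_i,\ell_j\rangle$,
$$\partial_i\ell_j(z)=\mathbf 1_{i=j}+O(|z|),\qquad\ell_j(z)=z_j(1+O(|z|)).\tag{5}$$
Define
$$f_j^*=a_j\phi_j,\quad\bar f_j^*=\bar a_j\phi_j,\quad h_j^*=(\beta_j-b)\ell_j,\quad r_j^*=-e_j\phi_j,\quad B=\operatorname{diag}(\beta_j).$$
Put $p=\dot{\bar f}$ and $p^*=\dot{\bar f}^*$. A tilde denotes a difference with the reference, as in $\tilde f=f-f^*$. Let
$$V(t)=A_1+\sup_{[0,t]}\|\tilde h\|,\qquad Z=\sqrt\kappa\,\|r\|,\qquad Z^*=\sqrt\kappa\,\|r^*\|.$$
By Lemma 6.1, we may fix $C_0\ge1+\int_0^\infty(Z^*+2Z^{*2})$ independently of $\epsilon$.

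The vector field (2) is Lipschitz on bounded sets where $\|f\|_\infty\le1/2$, with encoders in $L^\infty$ and $h\in H^n$. Let $[0,t^\dagger)$ be the maximal interval on which the solution exists and
$$V<L^{-2},\quad\|f\|_\infty<L^{-1},\quad\|\tilde f_j\|<L^{-2}A_k\ \ (j\in I_k),\quad\int_0^t(Z+Z^2)<C_0.\tag{6}$$
All estimates below concern $t<t^\dagger$. They will improve (6), which forces $t^\dagger=\infty$.

By (5), $Dg(z)=B+O(V+|z|)$ and $g(z)=Bz+O(V+|z|^2)$. Since $\bar f$ is an average of past encoders, $\|T\bar f\|_\infty\le CA_1$. Hence $f\cdot\dot f\le-c|f|^2+CV|f|$ pointwise, and
$$\|f\|_\infty+\|T\bar f\|_\infty+\|r\|_\infty+\|G-B\|_\infty\le CV.\tag{7}$$

We will use one property of conditional expectations. If $u$ takes values in a closed convex set on which a map $N$ satisfies $|\partial_iN|\le C_i$, then
$$\|P_kN(u)\|\le\sum_iC_i\|P_ku_i\|.\tag{8}$$
Indeed, $(1-P_k)u$ takes values in the same set, and $P_k$ annihilates $N((1-P_k)u)$.

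**Step 3: the predictor absorbs functions of learned features.**

**Lemma 6.2.** *The following hold uniformly in $v\in L^2$.*

*(i) For $0\le k\le K$ and $t\ge\tau_k$: $\ \|T(1-P_{k+1})v\|^2\le o(1)\big(\|v\|^2+\kappa\|\Psi^*v\|^2\big)$.*

*(ii) For $1\le k\le K$ and $t\ge t_k$: $\ \|Tv\|^2\le(\rho_k^2-c)\|v\|^2+\tfrac14\kappa\|\Psi^*v\|^2$.*

*Proof.* For $u\in L^2$ and $q\in H$,
$$|\langle v,u\rangle|\le\|u-q(f)\|\,\|v\|+\|q\|\,\|\Psi^*v\|.\tag{9}$$

(i) The operator $T(1-P_{k+1})$ is compact and self-adjoint, with range in $\mathcal V_k$. It therefore suffices, for each $u$ in a set with dense span in $\mathcal V_k$, to find $q$ with $\|u-q(f)\|=o(1)$ and $\|q\|^2=o(\kappa)$. For $k=0$, take $q=1$ or $q=m_0$.

For $k\ge1$, let $j$ range over the first $k$ blocks, so that $a_j\ge cA_k$. By (6), $f_j/a_j\to\phi_j$ in $L^2$.

- Under (P2)(i), take $u=\varphi((\phi_j)_j)$ with $\varphi\in C_c^\infty$, and $q(z)=\varphi((z_j/a_j)_j)$.
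- Under (P2)(ii), the convergence is uniform in $x$. Take $u=\phi^\alpha$ and $q=z^\alpha m_\alpha/a^\alpha$.

In both cases $q(f)\to u$, and $\|q\|^2\le C\kappa(t_k)^{J}$ for some $J$ independent of $\epsilon$. This is $o(\kappa(\tau_k))$ by (S2).

(ii) Let $\Pi$ project onto $U_k$. Apply (9) with $u=\phi_j$ and $q=\ell_j/a_j$ for $j\in I_k$. This gives $\|\Pi v\|^2\le o(1)\|v\|^2+C\kappa\|\Psi^*v\|^2$. Averaging with the trivial bound, we get for any $\theta\in(0,1)$
$$\|\Pi v\|^2\le(1-\theta+o(1))\|v\|^2+C\theta\kappa\|\Psi^*v\|^2.$$
Insert this in $\|TP_kv\|^2\le\rho_k'^2\|v\|^2+(\rho_k^2-\rho_k'^2)\|\Pi v\|^2$, add (i) for $k-1$, and take $\theta$ small. ∎

**Step 4: a dissipation inequality.**

**Lemma 6.3.** *Let $M$ be $G$ or the scalar $b$, and suppose that*
$$\dot u=-M^\top v+F_1,\qquad\gamma^{-1}\dot q=\dot u-q,\qquad\dot v=M\dot u-\kappa\Psi\Psi^*v-Tq+F_2+\sqrt\kappa\,\Psi F_3 .$$
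*For $\zeta\in(0,1]$, the energy $E=\|v\|^2+\gamma^{-1}\|q\|^2$ satisfies*
$$\begin{aligned}\dot E\le{}&-\|M^\top v\|^2+(1+\zeta)\|Tv\|^2-\tfrac\zeta2\|q\|^2-\tfrac32\kappa\|\Psi^*v\|^2\\&+\|F_1\|^2+2\|v\|\|F_2\|+2\|F_3\|^2.\end{aligned}\tag{10}$$
*Consequently, for $t\ge\tau_{k-1}$,*
$$\dot E+cE+\kappa\|\Psi^*v\|^2\le C\Big(\|P_kv\|^2+\sum_i\|F_i\|^2\Big).\tag{11}$$

*Proof.* We have $\frac d{dt}\gamma^{-1}\|q\|^2\le\|\dot u\|^2-\|q\|^2$, both sides being zero for SG. Also,
$$2\langle M^\top v,\dot u\rangle+\|\dot u\|^2=\|F_1\|^2-\|M^\top v\|^2.$$
Young's inequality, applied to the terms containing $Tq$ and $F_3$, gives (10). Then (11) follows from $\|M^\top v\|\ge b\|v\|/2$ and Lemma 6.2(i). ∎

The triple $(u,v,q)=(f,r,p)$ satisfies these equations with $M=G$ and no forcing. We denote its energy by $\mathcal E$.

**Step 5: the part of the code not yet learned.** Put
$$D_k=\|P_kf\|+\|P_k\bar f\|,\qquad\Delta_k=\|P_k(f-f^*)\|+\|P_k(\bar f-\bar f^*)\|.$$

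**Lemma 6.4.** *For $t\le t_k$, we have $D_k\le CS_k$ and $\Delta_k\le CLVS_k+\text{tiny}$.*

*Proof.* Consider the linear system
$$\dot u=\beta(T\bar u-\beta u),\qquad\gamma^{-1}\dot{\bar u}=u-\bar u.\tag{12}$$
For constant $\beta$, on an invariant subspace where $T\le\rho$, its flow has norm at most $Ce^{\lambda(\beta,\rho)t}$. To see this, diagonalize $T$. For SG each mode is scalar. For EMA it is governed by a $2\times2$ matrix with nonnegative off-diagonal entries, whose exponential increases entrywise with the eigenvalue of $T$.

By Lemma 6.1, $\beta_j$ differs from a step function by a term with bounded integral, which costs only a constant factor. For $j\in I_l$ with $l<k$, the rate on $\mathcal V_{k-1}^\perp$ is $\lambda_k$ before $t_l$ and $\lambda(\rho_l,\rho_k)<0$ afterwards. For $l\ge k$, it is $\lambda_k$ up to $t_k$. So all propagators from $t'$ to $t\le t_k$ are bounded by $CS_k(t)/S_k(t')$.

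The map $(z,\bar z)\mapsto Dg(z)^\top(g(z)-\bar z)-B(Bz-\bar z)$ is $CV$-Lipschitz on $|z|,|\bar z|\le CV$. By (8), $(P_kf_j,P_k\bar f_j)$ solves (12) with $\beta=\beta_j$, up to a forcing of norm at most $CVD_k$. Since $\int_0^{t_k}V\le C/L$, Duhamel's formula and Grönwall's lemma give $D_k\le CS_k$.

The reference solves (12) exactly, and the forcing contributes at most $CLVS_k$ to $\Delta_k$. It remains to bound the free evolution of the initial error in a coordinate $j\in I_l$. If $l<k$, it is at most $C\epsilon e^{\lambda_kt_l}$. If $l\ge k$, that error is orthogonal to $U_k$ by (3), so its evolution is at most $C\epsilon e^{\lambda(b,\rho_k')t}$. Both bounds are tiny. ∎

**Step 6: unused coordinates stay near zero.**

**Lemma 6.5.** *If $\delta$ is small enough, then for $j\in I_l$ with $l\le K+1$, the norms $\|f_j\|$ and $\|r_j\|$ are tiny on $[0,\tau_{l-1}]$.*

*Proof.* With a small constant $c'>0$, put
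$$W_j=\|r_j\|^2+\gamma^{-1}\|p_j\|^2+c'\delta\big(\|f_j\|^2+\|h_j\|^2/\kappa\big),\qquad Y_j(t)=\epsilon^2+\sup_{[0,t]}W_j.$$

When $z_j=0$, (P1) shows that $\partial_j\mathcal K(z,z')$ and $\partial_m\partial_j\mathcal K(z,z')$, for $m\ne j$, are odd in $z_j'$. Here the derivatives act on $z$. Both are therefore $O(|z_j'|)$. Now $h_i(z)=-\int_0^t\kappa\,\mathbb E[r_i\mathcal K(z,f)]$ and $\int_0^tZ\le C_0$. Since $h$ is bounded in $C^3$, we obtain for all $i$, all $z$ and $m\ne j$
$$|\partial_jh_i(z)|+|\partial_m\partial_jh_i(z)|\le C_\delta\sqrt{\kappa Y_j}+C|z_j|.\tag{13}$$

Apply Lemma 6.3 to $(f_j,r_j,p_j)$ with $M=b$ and
$$F_1=-\sum_i\partial_jh_i(f)\,r_i,\qquad F_2=\nabla h_j(f)\cdot\dot f,\qquad F_3=0.$$
By (7) and (13), $\|F_1\|+\|F_2\|\le C_\delta(Z+V)\sqrt{Y_j}$. Moreover,
$$\frac d{dt}\Big(\|f_j\|^2+\frac{\|h_j\|^2}\kappa\Big)\le\delta\Big(\|f_j\|^2+\frac{\|h_j\|^2}\kappa\Big)+\frac1\delta\big(2\|r_j\|^2+2\|F_1\|^2+\kappa\|\Psi^*r_j\|^2\big).$$
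Combining this with (11) gives, for $t\ge\tau_{k-1}$,
$$\dot W_j\le\delta W_j+C\|P_kr_j\|^2+C_\delta(Z^2+V^2)Y_j.\tag{14}$$

Using $\|P_1r_j\|^2\le W_j$, we first get $Y_j\le C_\delta\epsilon^2e^{Ct}$ for all $j$ and $t\le\tau_K$. So there is $\theta\in(0,1/(2\lambda_1))$, independent of $\delta$, such that $Y_j\le\epsilon$ and $\|h\|\le\epsilon^{1/3}$ on $[0,\theta L]$.

Next fix $j\in I_l$ and $k<l$. We improve the bound on $P_kr_j$. The pointwise equation
$$\dot f_j=-b^2f_j-b\big(h_j(f)-T\bar f_j\big)+F_1,$$
together with (7) and (13), gives $\|f_j\|_\infty\le C_\delta\sqrt{\kappa Y_j}$. The pair $(f_j,\bar f_j)$ solves (12) with $\beta=b$ and forcing $-N(f,T\bar f)$, where
$$N(z,\bar z)=bh_j(z)+\sum_i\partial_jh_i(z)\big(g_i(z)-\bar z_i\big).$$
Consider the convex set where $|z|,|\bar z|\le CV$ and $|z_j|\le C_\delta\sqrt{\kappa Y_j}$. By (13), all partial derivatives of $N$ there are at most $C_\delta\sqrt{\kappa Y_j}$, except that the derivative in $z_j$ has an extra term bounded by $CV\|h\|$.

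Let $R=(\|P_kf_j\|+\|P_k\bar f_j\|)/S_k$. Since $\xi_j\perp U_k$, (8) and Lemma 6.4 yield, for $t\le t_k$,
$$R\le C,\qquad R(t)\le Ce^{-ct}+\int_0^t\big(C_\delta\sqrt{\kappa Y_j}+CV\|h\|R\big).$$
The last term contributes at most $\epsilon^{1/3}$ before $\theta L$, and at most $(C/L)\sup_{[\theta L,t]}R$ afterwards. Hence, on $[\theta L,t_k]$,
$$R\le\epsilon^{a}+C_\delta L\sqrt{\kappa Y_j},$$
where $a\in(0,1/4]$ is *independent of* $\delta$.

By (8), $\|P_kr_j\|\le S_k(R+C\|h_j\|)$. Before $t_k-\delta L$, the factor $S_k$ is tiny. Therefore
$$\|P_kr_j\|^2\le\epsilon^{2a}+Y_j/L\qquad\text{on }[\theta L,\,t_k-\delta L].$$
For each $k<l$, use this bound in (14) on $[\max(\theta L,\tau_{k-1}),\,t_k-\delta L]$. On the remaining windows $[t_k-\delta L,\tau_k]$, of total length at most $2K\delta L$, use $\|P_kr_j\|^2\le Y_j$. Grönwall's lemma gives
$$Y_j\le C_\delta\big(\epsilon+L\epsilon^{2a}\big)e^{C\delta L}\qquad\text{on }[0,\tau_{l-1}].$$
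This is tiny once $C\delta<a$. ∎

**Step 7: learning one block.**

**Lemma 6.6.** *Suppose that $V$ is negligible and $\mathcal E$ is tiny at $\tau_{k-1}$. Then $V$ and $\max(A_k^{-1},\sqrt\kappa)\,\|\tilde r\|$ are negligible on $[\tau_{k-1},\tau_k]$, and $\mathcal E(\tau_k)$ is tiny.*

*Proof.* Put $\eta=V(\tau_{k-1})$. Choose $w=L^a$ with $0<a\le\min(\alpha,1/2)$ and $\eta\le e^{-w^2}$. Write
$$S=S_k,\qquad\Delta=\Delta_k,\qquad m=\kappa S^2,\qquad\Theta^2=\sum_{j\in I_k}\|\tilde f_j\|^2.$$
By (S1), $\kappa$ is comparable to $A_k^{-2}$ for $|t-t_k|\le w$. In particular, $m\le C$ up to $t_k+w$. On $[\tau_{k-1},\tau_k]$, the quantities $e_j$ and $\dot{\bar a}_j$ are tiny for $j\notin I_k$.

Let $\omega_j=\Psi^*\phi_j-a_j\ell_j$. Subtracting the reference equations from (2) gives
$$\dot{\tilde h}_j=-\kappa\Psi^*\tilde r_j+\kappa e_j\omega_j.$$
It also shows that $(\tilde f,\tilde r,\tilde p)$ satisfies the equations of Lemma 6.3 with $M=G$ and
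$$F_1=-(G-B)^\top r^*,\qquad F_{2,j}=\big((G-B)\dot f^*\big)_j+\kappa e_ja_j\big(\ell_j(f)-a_j\phi_j\big),\qquad F_{3,j}=\sqrt\kappa\,e_j\omega_j.$$
Denote its energy by $\tilde{\mathcal E}$.

The maps $\psi(z)-\psi(0)-\sum_iz_i\ell_i$ and $g(z)-Bz$ are $CV$-Lipschitz on $|z|\le CV$. Also $\|P_kf\|\le\Delta+CS$, and $\phi_j=P_k\phi_j$ for $j\in I_k$. For such $j$, (5) and (8) therefore give
$$\|\omega_j\|+\|P_k\tilde r\|\le C(\Delta+VS),\qquad\|\ell_j(f)-a_j\phi_j\|\le C(\Theta+VS).$$
On $[\tau_{k-1},t_k+w]$ we obtain, up to tiny additive terms,
$$\begin{aligned}
\dot{\tilde{\mathcal E}}+c\tilde{\mathcal E}+\kappa\|\Psi^*\tilde r\|^2&\le C(\Delta^2+V^2S^2+m\Theta^2),\\
|\dot\Theta|+|\dot\Delta|&\le C(\tilde{\mathcal E}^{1/2}+VS),\\
\dot V&\le\kappa\|\Psi^*\tilde r\|+C\kappa S(\Delta+VS).
\end{aligned}\tag{15}$$

*Before the transition: $t\le t_k-w$.* Here $m\le e^{-cw}$ is negligible. Let $W=\tilde{\mathcal E}+c'\Theta^2/L$ with $c'$ small. By the hypothesis and Lemmas 6.1 and 6.5, $W(\tau_{k-1})$ is tiny. We have $\frac d{dt}\Theta^2\le\Theta^2/L+L\dot\Theta^2$. So (15) and Lemma 6.4 give
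$$\dot W+\kappa\|\Psi^*\tilde r\|^2\le CW/L+CL^2V^2S^2+\text{tiny}.$$
Since $V$ is nondecreasing and $S$ grows exponentially,
$$W(t)+\int_{\tau_{k-1}}^t\kappa\|\Psi^*\tilde r\|^2\le CL^2V(t)^2S(t)^2+\text{tiny}.$$
The last line of (15) and the Cauchy–Schwarz inequality now give $V\le\eta+CL^2\sqrt m\,V+\text{tiny}$. As $\eta\ge A_1$, the tiny terms can be absorbed, and
$$V\le2\eta,\qquad\tilde{\mathcal E}^{1/2}+\Theta+\Delta\le CL^2\eta A_k.$$

*During the transition: $|t-t_k|\le w$.* Put $X=(\tilde{\mathcal E}+\Theta^2+\Delta^2)/A_k^2+V^2$. Using
$$2V\kappa\|\Psi^*\tilde r\|\le A_k^{-2}\kappa\|\Psi^*\tilde r\|^2+CV^2,$$
we deduce from (15) that $\dot X\le CX$. Hence $X\le CL^4e^{Cw-2w^2}$, which is negligible. By Lemma 6.1, $\kappa\mathcal E$ is then negligible at $t_k+w$.

*After the transition: $t_k+w\le t\le\tau_k$.* Apply (10) to $(f,r,p)$. By (7),
$$\|G^\top r\|^2\ge\sum_j(\beta_j^2-o(1))\|r_j\|^2.$$
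For $j\in I_l$ with $l\le k$, we have $\beta_j=\rho_l-o(1)$, and Lemma 6.2(ii) with index $l$ bounds $\|Tr_j\|^2$. For the other coordinates, $\|r_j\|$ is tiny by Lemma 6.5. With $\zeta$ small, (10) shows that $\dot{\mathcal E}+c\mathcal E+\kappa\|\Psi^*r\|^2\le\text{tiny}$. Since $\dot\kappa/\kappa=o(1)$, this yields
$$\frac d{dt}(\kappa\mathcal E)+c\,\kappa\mathcal E+\|\dot h\|^2\le\text{tiny}.\tag{16}$$
So $\kappa\mathcal E$ stays negligible and is tiny at $\tau_k$. The interval has length $O(L)$, so $\int\|\dot h\|$ over it is negligible. By Lemma 6.1, $Z^*$ and the variation of $h^*$ are negligible there too. This proves the lemma. ∎

**Step 8: conclusion.** At time $0$, we have $V=A_1$ and $\mathcal E=O(\epsilon^2)$. By induction, Lemma 6.6 applies to every block.

For $t\ge\tau_K$ and $j>d$, Lemma 6.2(i) gives
$$\|Tr_j\|^2\le\rho_{K+1}^2\|r_j\|^2+o(1)\big(\|r_j\|^2+\kappa\|\Psi^*r_j\|^2\big).$$
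As $\rho_{K+1}<b$, these coordinates are now dissipative as well. Hence (16) holds after $\tau_K$ with right-hand side zero, and
$$e^{c(t-\tau_K)}\kappa(t)\mathcal E(t)+\int_{\tau_K}^te^{c(t'-\tau_K)}\|\dot h\|^2\,dt'\le\text{tiny}.\tag{17}$$
In particular, the total variations of $f$ and $h$ after $\tau_K$ are tiny, as is $\int_{\tau_K}^t(Z+Z^2)$.

We can now improve (6).

- The quantity $V$ is negligible throughout, and so is $\|f\|_\infty$ by (7).
- The difference $Z-Z^*$ is negligible on $[0,\tau_K]$, so $\int_0^t(Z+Z^2)\le C_0-1+o(1)$.
- For $j\in I_k$, the norm $\|\tilde f_j\|$ is tiny up to $\tau_{k-1}$. Afterwards, integrate $\|\dot{\tilde f}\|\le C(\|\tilde r\|+V\|r^*\|)$. Lemmas 6.1 and 6.6 and (17) show that $\|\tilde f_j\|/A_k$ stays negligible. For $j>d$, $\|f_j\|$ stays tiny.

Therefore $t^\dagger=\infty$. Statement (a) follows from (17). Statements (b) and (d) follow from the bounds on $\tilde f$ and Lemma 6.1.

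Finally, $g(f)=Tf$ at the limit. Applying $P_{K+1}$ and (8), we get
$$\|(B-T)P_{K+1}f_\infty\|\le CV\|P_{K+1}f_\infty\|.$$
Every limiting $\beta_j$ exceeds $\rho_{K+1}$, so the left side is at least $c\|P_{K+1}f_\infty\|$. Thus $P_{K+1}f_\infty=0$, which is (c). ∎

### Proof of Corollary 4.3

The first claim follows from Theorem 4.2(c) and Proposition 3.3. For the second, split $\sum_jf_{\infty,j}\otimes f_{\infty,j}$ after the first $k$ blocks. By Theorem 4.2(b), the first part has nonzero eigenvalues at least $cA_k^2$, and its range converges to $U_1\oplus\dots\oplus U_k$. The remainder has norm $o(A_k^2)$. The corresponding leading spectral subspace of the sum thus has the same limit. Taking successive orthogonal complements concludes the proof. ∎

### Proof of Proposition 4.4

The affine kernel satisfies (P1), and the spaces $\mathcal V_k$ are now spanned by eigenfunctions of $T$. The proof of Theorem 4.2 uses (P2), or the closure of $\mathcal V_k$ under nonlinear functions, in only two places.

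The first is (8). Every map to which it is applied is now affine, and (8) holds for affine maps because $P_k1=0$. The second is Lemma 6.2(i). There, every $u\in\mathcal V_k$ equals $\varphi((\phi_j)_j)$ with $\varphi$ affine, and $q(z)=\varphi((z_j/a_j)_j)$ belongs to $H$ with norm at most $C/A_k$. ∎

### Proof of Corollary 4.5

Recovery with a nonlinear predictor is Corollary 4.3, with $K=n$ and no nuisance.

For signs, the eigenfunction $\prod_{k\in S}s_k$ has eigenvalue $e^{-\theta m}$, where $m=\sum_{k\in S}2^{k-1}$. The $n$ leading nonconstant eigenfunctions correspond to $m=1,\dots,n$, and involve only the first $1+\lfloor\log_2n\rfloor$ signs. For Brownian motions, they are $\cos(s_1),\dots,\cos(ns_1)$.

In both cases their eigenvalues are simple and exceed $b$. Propositions 4.4 and 3.1 place the respective codes in the span of these functions and the constants. Such codes are independent of all the other latent variables. ∎
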